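# PRIVATE PROPHETS WITH LARGE SUPPLY: THE EXACT LIMIT OF ORDINAL MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the $k$-unit prophet inequality, independent values arrive one at a time and a mechanism keeps at most $k$ of them. We study mechanisms that receive $L$ samples from each continuous distribution, and whose set of winners must be purely $\varepsilon$-differentially private in those samples. Without privacy, one sample and comparisons alone give ratio $1-o(1)$ as $k$ grows.

We show that, for fixed $\varepsilon$ and $L$, the best ratio of a private comparison-based mechanism converges as $k\to\infty$ to an explicit function $\rho(\varepsilon L)$. This function equals $1$ exactly when $\varepsilon L\ge\ln 2$, and is about $2.485\sqrt{\varepsilon L}$ for small $\varepsilon L$. It is also the limit of the best fraction of the prophet's winners that any private mechanism can guarantee to select. In contrast, a mechanism that uses numerical values is $(1-o(1))$-competitive from one sample, even for $\varepsilon=k^{-1/2}$.

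## 1 INTRODUCTION

A prophet inequality compares an online decision maker with a prophet who sees all values in advance. With one unit to allocate, the decision maker can guarantee half of the prophet's reward. With $k$ units, the loss vanishes as $k$ grows. Azar et al. (2014) obtain ratio $1-O(k^{-1/2})$ from one sample of each distribution, and their algorithm is *ordinal*: it only compares values and samples with one another.

The samples may be sensitive, and the list of winners carries information about them. *Private Prophets* (Anonymous, 2027) introduces *index privacy*, which requires the winner's identity to be differentially private in the samples. For one unit, that paper gives an ordinal mechanism with ratio $1/10$ from $L=512/\varepsilon$ samples. It also shows that no index-private threshold mechanism beats $\tanh(\varepsilon L/2)$ on long sequences.

Large supply is the natural place to look for an improvement. The relevant cutoff now has about $kL$ samples above it, so a noisy rank locates it almost perfectly. On the other hand, the mechanism now reveals many decisions. This leads to our question:

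> How far can large supply improve an index-private prophet inequality?

### 1.1 Our Contribution

Write $\mathrm{kl}(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$. For $0<p<c\le1$, let

$$I(p,c):=p\,\mathrm{kl}(c\,\|\,p)+(1-p)\,\mathrm{kl}\Big(\frac{p(1-c)}{1-p}\,\Big\|\,p\Big),$$

and let $I(p,c):=0$ for $c\le p$. For $c>p$, this is the mutual information of two Bernoulli$(p)$ bits, where the second is $1$ with probability $c$ given that the first is $1$. Define

$$A(c):=\sup_{0<p<1}I(p,c),\qquad \rho(a):=\sup\{c\in[0,1]:A(c)\le a\}.$$

Our main result determines the limiting performance of ordinal mechanisms. Throughout, privacy is pure and distributions are continuous.

**Theorem 1.1** (Informal, see Theorems 2.1 and 2.4). *Fix $\varepsilon>0$ and $L\ge1$. As $k\to\infty$, the best competitive ratio of an ordinal $\varepsilon$-index-private mechanism with $L$ samples per distribution converges to $\rho(\varepsilon L)$.*

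Appendix B shows that

$$\rho(a)=1\iff a\ge\ln2,\qquad\text{and}\qquad \rho(a)\sim2.485\ldots\sqrt a\quad\text{as }a\to0 .$$

With a single sample, privacy is therefore asymptotically free for ordinal mechanisms exactly when $\varepsilon\ge\ln2$. For small $\varepsilon L$, large supply improves the ratio from order $\varepsilon L$ to order $\sqrt{\varepsilon L}$. A constant ratio still requires $L=\Omega(1/\varepsilon)$, however large the supply.

The same curve governs every mechanism if the goal is to select the same winners as the prophet.

**Theorem 1.2** (Informal, see Theorems 2.1 and 2.4). *Fix $\varepsilon>0$ and $L\ge1$. As $k\to\infty$, the largest expected fraction of the top $k$ arrivals that an $\varepsilon$-index-private mechanism can guarantee to select converges to $\rho(\varepsilon L)$.*

For total value, however, arithmetic removes the obstruction.

**Theorem 1.3** (Informal, see Theorem 3.1). *With one sample per distribution and $\varepsilon\ge k^{-1/2}$, some $\varepsilon$-index-private mechanism is $(1-o(1))$-competitive as $k\to\infty$.*

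At $L=1$ and $\varepsilon=k^{-1/2}$, the best ratio thus tends to $1$, while the best ordinal ratio tends to $0$. Without privacy, both tend to $1$. We do not determine the optimum for fixed $k$ or under approximate privacy.

### 1.2 Related Work

**Differential Privacy** The closest technical predecessor is Bun et al. (2017). They use binary search to show that a purely private algorithm can answer only linearly many online threshold queries in the size of its dataset. Our hard instance is a biased version of their search, and our pivot test is modeled on their Between Thresholds algorithm. Their bound is up to constant factors, whereas we need the exact cost at each accuracy and a mechanism that attains it.

Bounding mutual information by privacy goes back to McGregor et al. (2010). Our chain-rule argument is the one showing that past symbols do not help the lossy coding of an i.i.d. source (Weissman & Merhav, 2003). Obtaining pure privacy by mixing with a data-independent distribution is folklore; see Lin et al. (2025). We also use the weak calibration of a moving average on binary sequences (Kakade & Foster, 2004; Mannor et al., 2007), and prove the version we need.

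**Prophet Inequalities** Hajiaghayi et al. (2007) showed that the $k$-unit ratio tends to $1$. Azar et al. (2014) and Rubinstein et al. (2020) developed the single-sample theory. Our privacy model, and the use of aggregate tail mass to avoid dependence on $n$, come from Anonymous (2027). Azize et al. (2026) and Yang et al. (2026) protect the arriving participants, while we protect the training samples.

### 1.3 Preliminaries

**Prophet Inequalities** There are $n\ge k$ independent nonnegative values $x_i\sim\mathcal D_i$, with continuous CDFs and finite means. A mechanism receives a matrix $\mathbf s$ of $L$ independent samples from each $\mathcal D_i$. It then sees $x_1,\dots,x_n$ in order and irrevocably selects at most $k$ of them. Let $\mathrm{top}_k(\mathbf x)$ be the sum of the $k$ largest values, and let $\mathsf{OPT}=\mathbb E[\mathrm{top}_k(\mathbf x)]$.

A mechanism is *$c$-competitive* if its expected total value is at least $c\cdot\mathsf{OPT}$ on every instance. It has *overlap* $c$ if, on every instance, it selects at least $ck$ of the $k$ largest values in expectation. It is *ordinal* if applying one strictly increasing function to all entries of $\mathbf s$ and $\mathbf x$ never changes the law of the selected set.

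**Differential Privacy** Two sample matrices are *neighbors* if they differ in one entry. A mechanism $\mathcal M$ is *$\varepsilon$-index private* if

$$\mathbb P(\mathcal M(\mathbf s,\mathbf x)=Y)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathbf s',\mathbf x)=Y)$$

for all neighbors $\mathbf s,\mathbf s'$, every fixed $\mathbf x$, and every $Y\subseteq[n]$.

We use basic composition, the Laplace mechanism, and ABOVETHRESHOLD. With budget $\varepsilon_0$ and cutoff $C$, the latter draws independent noises $\eta_0\sim\mathrm{Lap}(2/\varepsilon_0)$ and $\eta_j\sim\mathrm{Lap}(4/\varepsilon_0)$. It *fires* at the first query with $f_j(\mathbf s)\le C+\eta_0+\eta_j$. If every query has sensitivity at most $1$, the firing time is $\varepsilon_0$-differentially private (Dwork & Roth, 2014, Theorem 3.23).

**Ranks** Define the sample rank and the online rank of a value $z$ by

$$r(z):=\tfrac1L\,\#\{\text{entries of }\mathbf s\text{ exceeding }z\},\qquad N(z):=\#\{i:x_i>z\}.$$

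Between neighbors, each $r(z)$ and each difference $r(z)-r(z')$ changes by at most $1/L$.

Call $(\mathbf s,\mathbf x)$ *regular* if the $x_i$ are distinct and positive, and

$$|N(z)-r(z)|\le(k+r(z))^{3/4}\qquad\text{for all }z\ge0. \tag{1}$$

On a regular pair, $N(z)\le k+2r(z)$. Also, if either rank is $O(k)$, the two differ by $O(k^{3/4})$. All asymptotics are as $k\to\infty$, uniformly in $n$ and the instance. The next lemma, proved in Appendix A.1, lets us analyze utility on regular pairs only.

**Lemma 1.4.** *We have $\mathbb P(\text{not regular})=o(1)$ and $\mathbb E[\mathrm{top}_k(\mathbf x)\mathbf 1\{\text{not regular}\}]=o(1)\cdot\mathsf{OPT}$.*

### 1.4 Our Techniques

**Lower Bound** Let the arrivals follow a random binary search for the prophet's cutoff. Each arrival is above the cutoff with probability $p=k/n$, independently of all values seen so far. Any information about this event must come from the samples. Privacy allows $\varepsilon L$ nats per arrival, while overlap $c$ requires about $I(p,c)$.

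**Upper Bound** Label each arrival by its side of the cutoff. We design an *informed* rule, which knows the labels, and a *blind* rule, which does not. Their log-likelihood ratio grows by at most about $A(c)$ for each arrival whose label does not follow from earlier labels. Such arrivals lie in a shrinking interval, which contains about $L$ samples for each of them.

The main step converts this accounting into pure privacy without losing a constant factor. The mechanism walks down the tree of possible labelings while following the informed rule. When the samples in the interval no longer cover the information spent, it becomes likely to switch, secretly, to the blind rule. Labelings supported by many samples have stable probabilities. Those supported by few samples contribute negligibly to the probability of every individual output.

## 2 ORDINAL MECHANISMS

### 2.1 Upper Bound

Fix $\varepsilon$, $L$ and $0<c<\rho(\varepsilon L)$. Then $A(c)<\varepsilon L$ by Appendix B. Choose $\alpha$ strictly between these two numbers, and then $\xi\in(0,1/10)$ small enough that

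$$A(c)+5\xi<\alpha,\qquad (1+\xi)\alpha/L+3\xi\le\varepsilon. \tag{2}$$

Hidden constants may depend on these parameters. Set $\theta=(1-4\xi)k$ and $m=3k^2$.

A filter will reduce the arrivals to at most $m$ *candidates* $z_1,z_2,\dots$, with ties ordered by arrival time. A *labeling* is a string $\sigma\in\{0,1\}^t$ such that, among $z_1,\dots,z_t$, every candidate labeled $1$ is larger than every candidate labeled $0$. Let

$$J_\sigma:=\Big[\max_{\sigma_j=1}r(z_j),\ \min_{\sigma_j=0}r(z_j)\Big],\qquad W_\sigma:=\text{the length of }J_\sigma,$$

where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Labelings form a tree with at most $(m+1)^2$ nodes. A non-leaf either has one child, with the same interval, or two children, whose intervals split $J_\sigma$ at $r(z_{t+1})$.

**The two rules.** Let $b=\lceil k^{1/4}\rceil$. For $p\in[0,1]$, put

$$\bar p=\min\{p,c\},\qquad h(p)=\frac{\bar p(1-c)}{1-\bar p},\qquad q(p)=(1-\xi)\bar p+\frac\xi2 .$$

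The informed rule $P^\sigma$ and the blind rule $Q$ each emit one symbol $y_t$ per candidate. The symbol says whether $z_t$ is *proposed*, and sometimes includes a *report*. Both rules maintain an estimate $p$, initially $1/2$.

- A candidate larger than one previously reported as $1$ is proposed with probability $c$. A candidate smaller than one previously reported as $0$ is not proposed. Such candidates are *settled*, and all others are *open*.
- $P^\sigma$ proposes an open candidate with probability $c$ if its label is $1$, and $h(p)$ if its label is $0$. $Q$ proposes it with probability $q(p)$.
- Each block of $b$ open candidates ends with a report $j\in\{0,\dots,b\}$. It declares the $j$ largest in the block to be $1$ and the rest to be $0$. $P^\sigma$ reports the true number of ones, and $Q$ reports a uniformly random number. Both then update $p\leftarrow p+(j/b-p)/b$.

The state of either rule is determined by the candidates and past symbols. For large $k$ we have $P^\sigma(y_t\mid y_{<t})\le k\,Q(y_t\mid y_{<t})$, since $(2/\xi)(b+1)\le k$. We may therefore restrict attention to transcripts with $Q(y)>0$, and define

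$$\lambda_t:=\ln\frac{P^\sigma(y_t\mid y_{<t})}{Q(y_t\mid y_{<t})}\in[-\infty,\ln k].$$

This depends on $\sigma$ only through the prefix $\sigma_{\le t}$.

**The walk.** Let $K=\ln k$, $B=k^3$ and $G=k^{3/4}$. Let $\pi$ be the law of $\theta+\mathrm{Lap}(\sqrt k)$. For a labeling $\sigma$ of length $t$, define its *debt* and its *mass* by

$$D_\sigma:=\max\Big\{0,\ \max_{1\le i\le j\le t}\Big[\sum_{u=i}^{j-1}\lambda_u+\alpha\,(G-W_{\sigma_{\le i}})\Big]\Big\},\qquad \mu_\sigma:=\pi\big(J_\sigma+[-k^{1/4},k^{1/4}]\big). \tag{3}$$

From these, define

$$\Phi_\sigma:=(1+\xi)D_\sigma+K^3\ln\frac1{\mu_\sigma},\qquad S_\sigma:=B+\sum_{j=1}^te^{\Phi_{\sigma_{\le j}}/K},\qquad F_\sigma:=\Big(\frac B{S_\sigma}\Big)^K .$$

These quantities use only $\mathbf s$, $z_{\le t}$ and $y_{<t}$. Call $\sigma$ *wide* if $W_\sigma\ge\sqrt k$.

The walk starts at the root, where $F=1$. If it is at a wide node $\sigma$ when a candidate arrives, it moves to each child $\tau$ with probability $F_\tau/F_\sigma$ and emits the next symbol from $P^\tau$. With the remaining probability, or if $\sigma$ is not wide, it leaves the tree and emits this symbol and all later ones from $Q$.

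---

**Algorithm 1** ORDINAL SELECTION

Run the following online, with independent randomness.

1. **Filter.** Run ABOVETHRESHOLD on $r(x_i)$ with cutoff $k^2$ and budget $\xi/k$. Restart it after each firing, until it has fired $k$ times. The arrivals on which it fires are candidates. Afterwards, an arrival is a candidate if it exceeds the smallest of these $k$. Keep only the first $m$ candidates.
2. **Pivot test.** Run ABOVETHRESHOLD on $|r(z_t)-\theta|$ with cutoff $2\xi k$ and budget $\xi$. The candidate on which it fires, if any, is the *pivot*.
3. **Proposals.** Run the walk on the candidates. Before the pivot, propose as its symbols say. From the pivot on, propose exactly the candidates that are at least as large as the pivot.
4. **Selection.** Select each proposed candidate while fewer than $k$ have been selected.

---

**Theorem 2.1** (Upper bound). *Fix $\varepsilon>0$, $L\ge1$ and $c_0<\rho(\varepsilon L)$. For all sufficiently large $k$, there is an ordinal $\varepsilon$-index-private mechanism that, for every $n\ge k$, is $c_0$-competitive and has overlap $c_0$.*

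The proof uses two lemmas, proved in Appendices A.2 and A.3.

**Lemma 2.2** (The informed rule). *Let $\sigma$ be a labeling of length $T\le m$ with $H\le k$ ones, and draw $y\sim P^\sigma$. Each candidate labeled $1$ is proposed with probability $c$. With probability $1-o(1)$, at most $H+o(k)$ candidates are proposed, and*

$$\sum_{u=i}^{j-1}\lambda_u\le(A(c)+5\xi)M_i+o(k)\qquad\text{for all }1\le i\le j\le T.$$

*Here $M_i$ counts the candidates strictly between the largest $0$-labeled and the smallest $1$-labeled member of $z_1,\dots,z_i$. A missing endpoint is taken to be infinite.*

**Lemma 2.3** (The walk). *For large $k$ and every candidate sequence, the walk is well defined and has the following properties.*

*(a) Its transcript is $((1+\xi)\alpha/L+o(1))$-differentially private in $\mathbf s$.*

*(b) Let $\sigma$ have length $T$ and satisfy $J_\sigma\supseteq[\theta-\xi k,\theta+\xi k]$. Every $y_{\le T}$ for which $D_\sigma=0$ is emitted with probability at least $(1-o(1))P^\sigma(y_{\le T})$.*

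*Proof of Theorem 2.1.* Algorithm 1 uses only comparisons, so it is ordinal. For fixed $\mathbf x$, the selected set is determined by the firing times and the walk's transcript. Composition, Lemma 2.3(a) and (2) give $\varepsilon$-index privacy for large $k$.

For utility, fix a regular pair.

*The filter.* With probability $1-o(1)$, all shared noises have magnitude at most $k^2/4$, and the query noise of each $x_i$ has magnitude at most $(k^2+r(x_i))/4$. Indeed, $k^2+r(x_i)\ge(k^2+N(x_i))/2$ and the $N(x_i)$ are distinct integers. The failure probability is thus at most $ke^{-\Omega(k)}+\sum_{j\ge0}e^{-\Omega((k^2+j)/k)}=o(1)$.

On this event, a tested arrival fires if $r(x_i)\le2k^2/5$, and fires only if $r(x_i)\le2k^2$. All candidates then have sample rank at most $2k^2$, so (1) shows that there are fewer than $m$ of them. Each of the $k$ largest values is a candidate: it fires if tested, and it cannot be smaller than $k$ earlier values.

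*The pivot.* With probability $1-o(1)$, the total noise in every pivot test has magnitude at most $\xi k$. Then the candidates before the pivot satisfy $|r(z_t)-\theta|>\xi k$, and the pivot has sample rank within $3\xi k$ of $\theta$.

Condition on filter and pivot noises satisfying both events. Let $T$ be the number of candidates before the pivot, or of all candidates if there is no pivot. Let $\sigma_t=\mathbf 1\{r(z_t)<\theta\}$ for $t\le T$. This is a labeling, it has $H\le k$ ones by (1), and $J_\sigma\supseteq[\theta-\xi k,\theta+\xi k]$.

*The debt is zero.* Fix $i\le T$ with $W:=W_{\sigma_{\le i}}$ finite. Then $W\ge2\xi k$, and both endpoints of $J_{\sigma_{\le i}}$ are at most $k+W$. Hence (1) gives

$$M_i\le W+2(2k+W)^{3/4}=(1+o(1))W.$$

On the event in Lemma 2.2, the first inequality of (2) now gives $\sum_{u=i}^{j-1}\lambda_u\le\alpha(W-G)$ for all $j$. Thus $D_\sigma=0$ with $P^\sigma$-probability $1-o(1)$. By Lemma 2.3(b), the law of the walk's first $T$ symbols is within total variation distance $o(1)$ of $P^\sigma$.

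*Capacity and reward.* The $H$ candidates labeled $1$, and all proposals from the pivot on, have sample rank at most $(1-\xi)k$. By (1) and Lemma 2.2, with probability $1-o(1)$ there are at most $(1-\xi)k+o(k)\le k$ proposals in total, so all of them are selected.

Each of the $\lfloor(1-8\xi)k\rfloor$ largest values has sample rank below $\theta-3\xi k$. It therefore either has label $1$, or arrives after the pivot and exceeds it. In both cases it is selected with probability at least $c-o(1)$. By Lemma 1.4, the competitive ratio and the overlap are at least $(1-8\xi)c-o(1)$. Choosing $c>c_0$ and $\xi$ small enough finishes the proof. □

### 2.2 Lower Bound

**Theorem 2.4** (Lower bound). *Let $n>k\ge1$. Suppose an $\varepsilon$-index-private mechanism with $L$ samples per distribution has overlap $c$, or is ordinal and $c$-competitive. Then*

$$\varepsilon L\ge I\big(k/n,\ c-k^{-1/2}\big).$$

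*Consequently, for fixed $\varepsilon$, $L$ and $c\in(\rho(\varepsilon L),1]$, and all large $k$, there is an $n=O(k)$ for which no such mechanism exists.*

*Proof.* Let $p=k/n$, and let $Z_1,\dots,Z_n$ be independent Bernoulli$(p)$ bits. Set

$$v_1=\tfrac12,\qquad v_{i+1}=v_i+(1-2Z_i)2^{-i-1},\qquad\mathcal D_i^Z=\mathrm{Unif}[v_i,v_i+2^{-n-2}].$$

The difference $v_{n+1}-v_i$ has the sign of $1-2Z_i$ and magnitude at least $2^{-n-1}$. So the support of $\mathcal D^Z_i$ lies strictly above $v_{n+1}$ if $Z_i=1$, and strictly below it otherwise. Call $i$ *high* if $Z_i=1$. Note that $\mathcal D_i^Z$ depends only on $Z_{<i}$.

Let $Y_i$ indicate that $i$ is selected. Let $\mathbb P$ be the law of $(Z,Y)$ when both samples and values come from $\mathcal D^Z$. Let $\mathbb Q$ be its law when the samples are replaced by the zero matrix.

*Privacy limits information.* Group privacy gives $\mathbb P\le e^{\varepsilon Ln}\mathbb Q$, so $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\varepsilon Ln$. Because the mechanism is online, $Z_i$ is independent of $(Y_{\le i},Z_{<i})$ under $\mathbb Q$. Apply the chain rule in the order $Y_1,Z_1,Y_2,Z_2,\dots$, and discard the nonnegative terms belonging to the $Y_i$. With $U$ an independent uniform index, Jensen's inequality gives

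$$\varepsilon L\ge\frac1n\sum_{i=1}^n\mathbb E_{\mathbb P}\,\mathrm{kl}\big(\mathbb P(Z_i=1\mid Y_{\le i},Z_{<i})\,\big\|\,p\big)\ge\mathbb E_{\mathbb P}\,\mathrm{kl}\big(\mathbb P(Z_U=1\mid Y_U)\,\big\|\,p\big).$$

The last expression is the mutual information of $Y_U$ and $Z_U$.

Write $h_z=\mathbb P(Y_U=1\mid Z_U=z)$. The capacity constraint gives $ph_1+(1-p)h_0\le p$. If $h_1>p$, then

$$h_0\le\frac{p(1-h_1)}{1-p}\le h_1 .$$

Mutual information is convex in $h_0$ and vanishes at $h_0=h_1$, so it is nonincreasing for $h_0\in[0,h_1]$. Therefore $\varepsilon L\ge I(p,h_1)$. This also holds trivially if $h_1\le p$.

*Utility requires information.* The expected number of selected high indices is $kh_1$. The number $H$ of high indices has mean $k$ and variance at most $k$, so $\mathbb E(k-H)_+\le\sqrt k$.

If the mechanism has overlap $c$, then $ck\le kh_1+\mathbb E(k-H)_+$, since the top $k$ values include only $(k-H)_+$ indices that are not high.

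Suppose instead that it is ordinal and $c$-competitive, and fix $Z$. An increasing homeomorphism of $[0,\infty)$ can send the high supports arbitrarily close to $1$ and the others arbitrarily close to $0$. This leaves the law of $Y$ unchanged. The mechanism must therefore select at least $c\min\{k,H\}$ high indices in expectation. Averaging over $Z$ gives $kh_1\ge c(k-\sqrt k)$.

In both cases $h_1\ge c-k^{-1/2}$. The first claim follows because $I(p,\cdot)$ is nondecreasing.

Finally, if $c>\rho(\varepsilon L)$, then $I(p^*,c)>\varepsilon L$ for some $p^*\in(0,1)$. For $n=\lceil k/p^*\rceil$ and large $k$, continuity of $I$ contradicts the first claim. □

## 3 CARDINAL MECHANISMS

We now allow arithmetic on values. A single winner then provides a public scale. Relative to this scale, $k^2$ possible thresholds suffice, and one of them can be chosen privately at little cost. Let $L=1$ and $\Delta=k^{4/5}$.

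---

**Algorithm 2** CARDINAL SELECTION

1. Run ABOVETHRESHOLD on $r(x_i)$ with cutoff $k-2\Delta$ and budget $\varepsilon/3$. Select the arrival $i_0$ on which it fires. If it never fires, select nothing.
2. Put $t_j=jx_{i_0}/k^2$. Run ABOVETHRESHOLD on $r(t_1),\dots,r(t_{k^2})$ with the same cutoff and budget. Let $j$ be the index at which it fires, or $k^2$ if it does not.
3. Compute $\widehat N=r(t_j)+\mathrm{Lap}(3/\varepsilon)$ and the quota $R=\max\{0,\lfloor k-\Delta-\widehat N\rfloor\}$.
4. While capacity remains, select every later value above $t_j$, and the first $R$ later values in $(t_{j-1},t_j]$.

---

**Theorem 3.1.** *Algorithm 2 is $\varepsilon$-index private. If $\varepsilon\ge k^{-1/2}$, it is $(1-o(1))$-competitive as $k\to\infty$, uniformly over $n\ge k$.*

*Proof.* For fixed $\mathbf x$, the selected set is a function of $(i_0,j,\widehat N)$, so privacy follows by composition.

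Fix a regular pair. All Laplace scales are $O(\sqrt k)$. With probability $1-o(1)$, the query noise of each $x_i$ has magnitude at most $(k+r(x_i))^{3/4}$, and the other $k^2+3$ noises have magnitude at most $k^{3/4}$. For the first group, the failure probability is at most $\sum_{u\ge0}e^{-\Omega((k+u)^{1/4})}$, again because the online ranks are distinct.

Work on this event, and let $k'=\lfloor k-3\Delta\rfloor$. By (1), a test on a value $z$ fires if $N(z)<k'$, and fires only if $N(z)\le k-2\Delta+o(\Delta)$. This has three consequences.

- The index $i_0$ exists, and none of the $k'$ largest values arrives before it.
- The $k'$ largest values all exceed $t_{j-1}$. Either the test at $t_{j-1}$ did not fire, or $t_{j-1}=0$.
- We have $N(t_j)\le k-2\Delta+o(\Delta)$, including in the default case $t_j=x_{i_0}$.

The last fact gives $\widehat N=N(t_j)\pm o(\Delta)$, and hence

$$k'-N(t_j)\le R\le k-1-N(t_j).$$

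By the upper bound, capacity never blocks a selection. So those of the $k'$ largest values that exceed $t_j$, or arrive at time $i_0$, are selected. By the lower bound, each of the others can be paired with a distinct value of $(t_{j-1},t_j]$ selected after $i_0$. Each pair loses at most $x_{i_0}/k^2$. The reward is thus at least $(k'/k-1/k)\,\mathrm{top}_k(\mathbf x)$, and Lemma 1.4 completes the proof. □

## A DEFERRED PROOFS

### A.1 Regular Pairs

*Proof of Lemma 1.4.* Let $\Lambda(z)=\sum_i\mathbb P(x_i>z)$. By continuity, choose $\infty=a_0>a_1>\dots>a_n=0$ with $\Lambda(a_j)=j$. By Bernstein's inequality, $N(a_j)$ or $r(a_j)$ deviates from $j$ by more than $(k+j)^{2/3}$ with probability $e^{-\Omega((k+j)^{1/3})}$. These probabilities sum to $o(1)$.

If no such deviation occurs, then for $z\in[a_{j+1},a_j)$ both $N(z)$ and $r(z)$ equal $j\pm O((k+j)^{2/3})$. This implies (1) for large $k$. Fixing one value changes $N$ by at most $1$. So the probability of irregularity is also $o(1)$ conditional on $x_i=z$, uniformly in $i$ and $z>0$.

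Choose $z^*$ with $\Lambda(z^*)=k/2$, and let

$$V=\sum_i\mathbb E[x_i\mathbf 1\{x_i>z^*\}]\ge kz^*/2.$$

Given $x_i=z>z^*$, Markov's inequality puts $i$ among the top $k$ with probability at least $1/2$. Hence $\mathsf{OPT}\ge V/2$. On the other hand, $\mathrm{top}_k(\mathbf x)\le kz^*+\sum_ix_i\mathbf 1\{x_i>z^*\}$. Conditioning on each $x_i$ gives

$$\mathbb E[\mathrm{top}_k(\mathbf x)\mathbf 1\{\text{not regular}\}]\le o(1)(kz^*+V)=o(1)\cdot\mathsf{OPT}.\qquad\square$$

### A.2 The Informed Rule

*Proof of Lemma 2.2.* Under $P^\sigma$, all reports agree with $\sigma$. The set of open candidates and the estimate $p_t$ in force at time $t$ are therefore deterministic, and the proposals are independent. A candidate labeled $1$ is proposed with probability $c$, whether it is open or settled.

**Claim 1** (Calibration). *Fix a Lipschitz function $f$ on $[0,1]$. Over any time interval,*

$$\Big|\sum_{t\text{ open}}f(p_t)(\sigma_t-p_t)\Big|=O(k^{3/4}).$$

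*Proof of Claim 1.* Incomplete blocks contribute $O(b)$. Let the complete blocks have estimates $p^{(j)}$ and fractions of ones $\bar\sigma^{(j)}$, so that $\bar\sigma^{(j)}-p^{(j)}=b(p^{(j+1)}-p^{(j)})$. They contribute

$$b^2\sum_jf(p^{(j)})(p^{(j+1)}-p^{(j)})=b^2\sum_j\int_{p^{(j)}}^{p^{(j+1)}}f\ +\ O\Big(\sum_j(\bar\sigma^{(j)}-p^{(j)})^2\Big).$$

The integrals telescope, so the first term is $O(b^2)$. The update rule also telescopes, giving $\sum_jp^{(j)}\le\sum_j\bar\sigma^{(j)}+b$. Thus the sum of squares is at most $\sum_j(\bar\sigma^{(j)}+p^{(j)})\le2k/b+b$. □

*Number of proposals.* A settled candidate is proposed with probability at most its label. For an open candidate with estimate $p$, the proposal probability minus the label is

$$\big[p(c-1)+(1-p)h(p)\big]+(\sigma_t-p)\big(c-1-h(p)\big).$$

The bracket equals $0$ for $p\le c$, and $c-p<0$ otherwise. The function $h$ is Lipschitz because $c<1$. By Claim 1, the expected number of proposals is at most $H+O(k^{3/4})$. Its variance is $O(k)$, so Chebyshev's inequality gives the stated bound.

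*Information.* Fix $i\le j$, and let $M$ be the number of open candidates at times $i,\dots,j-1$. At most $b$ of them arrive up to the first report made at or after time $i$. After that report, each of $z_1,\dots,z_i$ has been reported or was settled. Every later open candidate is then counted by $M_i$. Hence $M\le M_i+b$.

Settled candidates contribute nothing to $\sum_u\lambda_u$. Reports contribute at most $(M/b+1)\ln(b+1)\le\xi M+\ln k$. It remains to bound the contribution of the proposal bits of open candidates.

Let $\kappa_1(p)=\mathrm{kl}(c\|q(p))$ and $\kappa_0(p)=\mathrm{kl}(h(p)\|q(p))$. The expected contribution of one such bit is

$$\big[p\kappa_1(p)+(1-p)\kappa_0(p)\big]+(\sigma_t-p)\big(\kappa_1(p)-\kappa_0(p)\big).$$

We have $q(p)\ge(1-\xi)\bar p$ and $1-q(p)\ge(1-\xi)(1-\bar p)$. So the bracket is at most $I(p,c)+\ln\frac1{1-\xi}\le A(c)+2\xi$. This includes the case $p\ge c$, where $\bar p=h(p)=c$.

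The function $\kappa_1-\kappa_0$ is continuous on $[0,1]$, so it is uniformly within $\xi$ of a fixed Lipschitz function. By Claim 1, the expected total is at most $(A(c)+3\xi)M+O(k^{3/4})$.

Since $q(p)\in[\xi/2,1-\xi/2]$, each contribution is at most $\ln(2/\xi)$ and has bounded second moment. Its mean is nonnegative. By the one-sided Bernstein inequality, the total exceeds its mean by more than $\xi M+\sqrt k$ with probability $e^{-\Omega(\sqrt k)}$. Adding the reports and taking a union bound over the at most $m^2$ pairs $(i,j)$ proves the lemma. □

### A.3 The Walk

*Proof of Lemma 2.3.* Fix the candidates and a transcript $y$ with $Q(y)>0$. Put $E_\sigma=e^{\Phi_\sigma/K}\ge1$. Along any path, debt is nondecreasing and mass is nonincreasing, so $E_\sigma$ is nondecreasing. Since $m\le B$,

$$E_\sigma\le S_\sigma\le2BE_\sigma,\qquad\text{and hence}\qquad2^{-K}e^{-\Phi_\sigma}\le F_\sigma\le B^Ke^{-\Phi_\sigma}. \tag{4}$$

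The density $\varphi$ of $\pi$ varies by a factor of at most $e$ over distance $\sqrt k$. So if an interval $J$ contains $u$ and has length at least $d$, where $d\le\sqrt k$, then

$$\pi(J)\ge d\,\varphi(u)/e. \tag{5}$$

We first check that the transition probabilities sum to at most one.

**Claim 2.** *Let $\sigma$ be a wide non-leaf, and let $\tau$ be a child of largest mass. Then $F_\sigma-F_\tau\ge F_\sigma/(3B)$. If there is a second child $\tau'$, then $F_{\tau'}=o(F_\sigma/B)$.*

*Proof of Claim 2.* By (4), $S_\tau=S_\sigma+E_\tau\ge(1+\frac1{2B})S_\sigma$. Since $K\ge1$, we get $F_\tau/F_\sigma\le S_\sigma/S_\tau\le1-\frac1{3B}$.

Suppose two children split $J_\sigma$ at $u$. Their padded intervals overlap in $[u-k^{1/4},u+k^{1/4}]$, which has measure at most $2ek^{1/4}\varphi(u)$. By (5), $\mu_\sigma\ge\sqrt k\,\varphi(u)/e$. Thus $\mu_\tau+\mu_{\tau'}\le(1+o(1))\mu_\sigma$, and so $\mu_{\tau'}\le\frac23\mu_\sigma$. It follows that $E_{\tau'}\ge(3/2)^{K^2}E_\sigma$, and

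$$F_{\tau'}/F_\sigma\le S_\sigma/E_{\tau'}\le2B(2/3)^{K^2}=o(1/B).\qquad\square$$

For $\sigma$ of length $t$, let $\ell_\sigma=\sum_{u\le t}\lambda_u$. This does not depend on $\mathbf s$. With $y$ held fixed, let $w_\sigma$ be the product of the transition probabilities leading to $\sigma$ and the probability of leaving the tree there. The last factor is $1$ at a leaf. Summing over the last node visited gives

$$\mathbb P_{\mathbf s}(y)=Q(y)\sum_\sigma w_\sigma e^{\ell_\sigma}. \tag{6}$$

We always have $w_\sigma\le F_\sigma$. Ancestors of a wide node are wide, so for wide $\sigma$ Claim 2 gives

$$w_\sigma=F_\sigma-\sum_{\tau\text{ child of }\sigma}F_\tau\ \ge\ \frac{F_\sigma}{4B}. \tag{7}$$

Let $\mathbf s'$ be a neighbor of $\mathbf s$, and mark its quantities with a tilde. Whether a width is finite does not depend on the samples. Finite widths change by at most $1/L$, so debts change by at most $\alpha/L$. By (5), the log-measure of an interval of length at least $k^{1/4}$ is $ek^{-1/4}$-Lipschitz in each finite endpoint. So $\ln\mu_\sigma$ changes by $O(k^{-1/4})$. Therefore

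$$|\widetilde\Phi_\sigma-\Phi_\sigma|\le\beta:=(1+\xi)\alpha/L+O(K^3k^{-1/4}).$$

In particular, $E_\sigma$ and $S_\sigma$ change by factors of at most $e^{\beta/K}$, and $F_\sigma$ by a factor of at most $e^\beta$.

Call $\sigma$ *stable* if $W_\sigma\ge\sqrt k+1$ under $\mathbf s$. A stable node is wide under both datasets.

**Claim 3.** *If $\sigma$ is stable, then $\widetilde w_\sigma\le e^{\beta+o(1)}w_\sigma$.*

*Proof of Claim 3.* At a leaf, $w_\sigma=F_\sigma$ and the claim is immediate. Otherwise, let $\tau$ be a child of largest mass under $\mathbf s$. We have

$$F_\sigma-F_\tau=KB^KE_\tau\int_0^1(S_\sigma+uE_\tau)^{-K-1}\,du .$$

This expression changes by a factor of at most $e^{(K+2)\beta/K}$ between the two datasets. By (7) and Claim 2,

$$\widetilde w_\sigma\le\widetilde F_\sigma-\widetilde F_\tau\le e^{(1+2/K)\beta}(F_\sigma-F_\tau)\le e^{\beta+o(1)}w_\sigma.\qquad\square$$

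Every other term of (6) is dominated by the term of an ancestor.

**Claim 4.** *If $\sigma$ is not stable, it has an ancestor $\upsilon$ with $F_\sigma e^{\ell_\sigma}\le e^{-\Omega(G)}\,w_\upsilon e^{\ell_\upsilon}$.*

*Proof of Claim 4.* We may assume $\ell_\sigma>-\infty$. Let $t\ge1$ be the length of $\sigma$. The pair $(t,t)$ in (3) gives

$$D_\sigma\ge\alpha(G-\sqrt k-1)\ge\alpha G/2. \tag{8}$$

Let $\upsilon$ be the longest prefix of $\sigma$ with zero debt, and let $t_0<t$ be its length. Zero debt implies $W_\upsilon\ge G$, so $\upsilon$ is wide.

The prefix of length $t_0+1$ has positive debt. A pair that witnesses this must have the form $(i,t_0+1)$, so

$$\sum_{u=i}^{t_0}\lambda_u+\alpha(G-W_{\sigma_{\le i}})>0.$$

Using the pair $(i,t)$ for $\sigma$, together with $\lambda_t\le\ln k$, we obtain

$$D_\sigma\ge\sum_{u=t_0+1}^{t-1}\lambda_u\ge\ell_\sigma-\ell_\upsilon-\ln k. \tag{9}$$

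Since $\mu_\sigma\le\mu_\upsilon$, inequalities (8) and (9) give

$$\Phi_\sigma-\Phi_\upsilon\ge D_\sigma+\xi D_\sigma\ge\ell_\sigma-\ell_\upsilon-\ln k+\xi\alpha G/2.$$

Combining this with (4) and (7),

$$F_\sigma e^{\ell_\sigma}\le4B\,(2B)^K\,k\,e^{-\xi\alpha G/2}\,w_\upsilon e^{\ell_\upsilon}.$$

The factor $4B(2B)^Kk$ is $e^{O(\ln^2k)}$, while $G=k^{3/4}$. □

We now prove (a). In (6) for $\mathbf s'$, bound the stable terms by Claim 3. For each of the other terms, of which there are at most $(m+1)^2$, use $\widetilde w_\sigma\le e^\beta F_\sigma$ and Claim 4. This gives

$$\mathbb P_{\mathbf s'}(y)\le\Big(e^{\beta+o(1)}+(m+1)^2e^{\beta-\Omega(G)}\Big)\mathbb P_{\mathbf s}(y)=e^{\beta+o(1)}\,\mathbb P_{\mathbf s}(y).$$

The bound is uniform over transcripts, candidate sequences and ordered pairs of neighbors, which proves (a).

For (b), every prefix of $\sigma$ is wide, has zero debt, and has mass at least $1-e^{-\xi\sqrt k}$. So $\Phi\le1$ along the path, and $S_\sigma\le B+3m$. The walk therefore reaches $\sigma$ while emitting $y_{\le T}$ with probability

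$$F_\sigma P^\sigma(y_{\le T})\ge(1+9/k)^{-\ln k}P^\sigma(y_{\le T})=(1-o(1))P^\sigma(y_{\le T}).\qquad\square$$

## B THE LIMITING CURVE

**Shape.** The function $I$ is jointly continuous for $0<p<1$ and $c\le1$. For fixed $p$, it is convex and nonnegative on $[p,1]$ and vanishes for $c\le p$. It is therefore convex and nondecreasing in $c$. The same holds for $A$, and $A(0)=0$.

Let $a>0$ and $0<c<\rho(a)$. Some $c'>c$ has $A(c')\le a$, and convexity gives $A(c)\le(c/c')a<a$, as used in Section 2.1.

**The threshold.** The value $I(p,1)$ is the binary entropy of $p$, so $A(1)=\ln2$. Hence $\rho(a)=1$ for $a\ge\ln2$. If $a<\ln2$, then $I(1/2,c)>a$ for some $c<1$ by continuity, so $\rho(a)<1$.

**Small budgets.** Write $p=tc$ with $0<t<1$. As $c\to0$, uniformly in $t$,

$$p\,\mathrm{kl}(c\|p)=c^2\,t(t-1-\ln t)+O(c^3).$$

The second term of $I(p,c)$ is $O(c^3)$, by the inequality $\mathrm{kl}(u\|p)\le(u-p)^2/(p(1-p))$. Thus

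$$A(c)=\gamma c^2+O(c^3),\qquad\gamma=\max_{0<t<1}t(t-1-\ln t).$$

The maximizer is the root $t=0.2031\ldots$ of $\ln(1/t)=2-2t$, which gives $\gamma=t(1-t)=0.1619\ldots$. Therefore $\rho(a)\sim\sqrt{a/\gamma}=2.485\ldots\sqrt a$ as $a\to0$.
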